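# Off-Policy Evaluation Without Ergodicity: Minimax Rates for the Long-Run Reward of Multichain Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy estimation of the long-run average reward when the target policy may have many recurrent classes, assuming only realizability. The problem has four nuisance functions: a long-run density ratio, a transient density ratio, the gain, and the bias. For every subset of these that the function class may realize, we determine the minimax sample complexity up to the logarithm of the class size. Both ratios are necessary. Together they are sufficient, but only at the rate $n^{-1/3}$. Realizing the gain restores the rate $n^{-1/2}$. Realizing the bias as well reduces the dependence of the sample size on its span from quadratic to linear. One explicit minimax learner attains all the upper bounds.

## 1 Introduction

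Average-reward off-policy evaluation is usually built on the *Poisson equation*
$$J+h=r+Ph. \tag{1}$$
Here $P$ is the kernel that the target policy induces on state-action pairs, $r$ is the mean reward, and the scalar $J$ is the policy's value. Given transitions sampled from a law $\mu$, one fits the bias $h$, or the density ratio $w$ between the invariant law of $P$ and $\mu$, typically using a model of each as the critic for the other (Liu et al., 2018; Tang et al., 2020; Zhang et al., 2020; Liao et al., 2022).

This approach meets two obstacles when the chain is not ergodic:

- **Equation (1) may have no solution.** If two recurrent classes pay different average rewards, no scalar $J$ satisfies it. This is common when some events are irreversible, as when a customer leaves or a patient is cured.
- **The invariant law may not be unique.** Which invariant law is reached depends on the initial law $\nu$, and stationarity alone does not reveal it.

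Guarantees with function approximation avoid these obstacles by discounting (Uehara et al., 2020; van der Laan and Kallus, 2026), or by assuming a unique invariant law or weak communication (Zhang et al., 2021; Liao et al., 2022; Lee and Ryu, 2025). Sharp multichain results are known for tabular control with a generative model (Zurek and Chen, 2024). To our knowledge, the sample complexity of multichain off-policy evaluation with general function approximation has remained open.

We resolve it for the estimand
$$J:=\lim_{N\to\infty}\frac1N\sum_{t<N}\nu P^tr .$$
Multichain theory supplies two further nuisances: the *gain* $g$, which is the part of $r$ that $(I-P)h$ cannot fit, and a *transient ratio* $u$. Let $C$ bound the coverage ratio, $T$ the time needed to reach the long-run law, and $H$ the span of the bias. The minimax sample sizes are as follows.

| Realized nuisances | Samples needed for error $\varepsilon$ |
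|---|---|
| $w$ or $u$ is missing | no finite bound |
| $w,u$, with or without $h$ | $CT/\varepsilon^3$ |
| $w,u,g$ | $C(T+\min\{H^2,T/\varepsilon\})/\varepsilon^2$ |
| $w,u,g,h$ | $C(T+\min\{H,T/\varepsilon\})/\varepsilon^2$ |

The upper bounds hold on arbitrary state spaces, need no Bellman completeness, and carry one factor logarithmic in the class size. The lower bounds hold for classes with two elements.

## 2 Setup and Identification

**Notation.** We observe $n$ independent copies of $W=(X,R,X')$, where $X\sim\mu$, $X'\sim P(X,\cdot)$, and $R\in[0,1]$ has conditional mean $r(X)$. The action in $X'$ is drawn from the target policy. The law $\nu$ is known, while $\mu,P,r$ are not. We write $\nu(f)=\int f\,d\nu$ and
$$\nabla f:=f(X')-f(X).$$
Inside a function of $W$, a function without an argument is evaluated at $X$. We let $\mathbb E$ and $\|\cdot\|$ denote the mean and $L^2$ norm over $W$, and $\mathbb E_n$ and $\|\cdot\|_n$ their empirical versions. The symbol $\lesssim$ hides absolute constants. Throughout, $C,T,H\ge1$ are known.

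**Definition of the nuisances.** We use the classical equations of multichain linear programming (Hordijk and Kallenberg, 1979; Puterman, 1994, Chapters 8–9).

**Assumption 1** (Coverage). There are functions $0\le w_P\le C$ and $0\le u_P\le CT$, with $\mathbb Eu_P\le T$, such that the measures $d=w_P\mu$ and $y=u_P\mu$ satisfy
$$d=dP,\qquad y-yP=\nu-d. \tag{2}$$

**Assumption 2** (Bounded bias). There are functions $0\le g_P\le1$ and $0\le h_P\le H$ such that
$$g_P=Pg_P,\qquad g_P+h_P=r+Ph_P. \tag{3}$$

**Remark 1** (Interpretation). On a finite space, both assumptions hold for some $C,T,H$ whenever $\mu$ charges every state reachable from $\nu$. They allow periodicity and any number of recurrent classes. If a randomized stopping rule started from $\nu$ stops with law $d$, its expected occupation measure is a valid $y$, and the mass of $y$ is its mean duration (Lovász and Winkler, 1995). The functions $u_P$ and $h_P$ are not unique, and any solutions may be used.

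Write $\eta_P=(w_P,u_P,g_P,h_P)$ and fix $\mathsf S\subseteq\{w,u,g,h\}$. A *candidate* $\eta$ is a tuple of functions indexed by $\mathsf S$ that obey the pointwise bounds above.

**Assumption 3** (Realizability of $\mathsf S$). A known finite class $\mathcal F$ of candidates contains some $\bar\eta$ whose coordinates are within $1/n$, in supremum norm, of the corresponding coordinates of $\eta_P$.

The tolerance lets $\mathcal F$ be a cover of an infinite class.

**Lemma 1** (Identification). *Let $f$ be bounded. Under Assumption 1,*
$$J=\mathbb E[w_PR],\qquad \mathbb Ew_P=1,\qquad \mathbb E[w_P\nabla f]=0,\qquad \mathbb E[u_P\nabla f-w_Pf]+\nu(f)=0.$$
*If Assumption 2 also holds, then $J=\mathbb E[w_Pg_P]=\nu(g_P)$, the functions $f\nabla g_P$ and $f\cdot(R-g_P+\nabla h_P)$ have mean zero, and*
$$\big|\mathbb E[w_Pf\cdot(R-g_P)]\big|\le H\,\mathbb E\big[w_P|\nabla f|\big]. \tag{4}$$

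*Proof.* By (2), $\sum_{t<N}\nu P^t=Nd+y-yP^N$. Since $y$ is finite, $J=d(r)$. Integrating $1$ and $f$ against (2) gives the other three identities.

The two zero means restate (3). Since $\nabla(fh_P)=f\nabla h_P+h_P(X')\nabla f$ and $\mathbb E[w_P\nabla(fh_P)]=0$,
$$\mathbb E[w_Pf\cdot(R-g_P)]=-\mathbb E[w_Pf\nabla h_P]=\mathbb E[w_P\,h_P(X')\nabla f].$$
This proves (4), and $f=1$ gives $J=d(g_P)$. Finally, $(\nu-d)(g_P)=y(g_P-Pg_P)=0$. ∎

The bias does not appear in (4). A learner can therefore use the bound $H$ without having a model for $h_P$.

## 3 Functional stability

In this section and the next, $\{w,u\}\subseteq\mathsf S$. We build a fixed number of moment tests from each pair of candidates. We then show that two candidates that pass each other's tests imply nearly the same value.

Fix $\zeta\in(0,1/2)$ and set
$$\delta^2=\frac{\log(200|\mathcal F|/\zeta)}n,\qquad \lambda=\delta\sqrt C,\qquad \kappa=\delta\sqrt{CT}.$$
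We assume $\kappa\le1$, since our error bounds are trivial otherwise.

**Critics.** Let $\eta$ be a candidate and $\tilde\eta$ a rival. Define
$$M_\tau(f)=(\tau w+u)\nabla f-wf+\nu(f),\qquad \xi=R-g+\nabla h,\qquad s=\frac{w}{w+\tilde w}.$$
For each of the two pairs $(\tau,\beta)=(T\kappa^{-2/3},\kappa^{2/3})$ and $(\tau,\beta)=(T/\kappa,1)$, define
$$v=\tau w+u,\qquad \tilde v=\tau\tilde w+\tilde u,\qquad z=\frac{v-\tilde v}{v+\tilde v},$$
and let $f_{\tau,\beta}$ be $z$ clipped to $[-\beta,\beta]$. We read $0/0$ as $1/2$ in $s$ and as $0$ elsewhere.

**Tests.** The set $\mathcal T(\eta,\tilde\eta)$ consists of the following functions $\psi$ of $W$. Each comes with a scale $b$ such that $\|\psi\|_\infty\lesssim b$. We always include:

- (T1) $w-1$ and $u/T-1$, with $b=C$.
- (T2) $M_\tau(f_{\tau,\beta}^2-2f_{\tau,\beta})$ for both pairs, with $b=C\tau$.

If $g\in\mathsf S$, we add:

- (T3) $\pm\{wR-\nu(g)\}$, $\pm\{wg-\nu(g)\}$ and $w\nabla[(1-s)^2]$, with $b=C$.
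- (T4) $\pm\tilde u\nabla g$, $-\tilde ug\nabla g$, $\pm M_0(\tilde g)$ and $M_0(\tilde g^2)$, with $b=CT$.
- (T5) $\pm w(1-s)(R-g)-Hw|\nabla s|$, with $b=CH$.

If $g,h\in\mathsf S$, we also add:

- (T6) $\pm\tilde w\xi$, $-\tilde wh\xi/H$, $\pm w\nabla\tilde h$ and $w\nabla(\tilde h^2)/H$, with $b=CH$.

There are at most 23 tests. We call $\eta$ and $\tilde\eta$ *$K$-compatible* if
$$\mathbb E\psi\le K(\delta\|\psi\|+b\delta^2)\quad\text{for all }(\psi,b)\in\mathcal T(\eta,\tilde\eta)\cup\mathcal T(\tilde\eta,\eta). \tag{5}$$

**Theorem 1** (Stability). *Let $\eta,\tilde\eta$ be $K$-compatible. Then, with constants depending only on $K$, we have $\mathbb Ew+\mathbb E\tilde w\lesssim1$ and the following bounds.*

*(a) $\mathbb E|w-\tilde w|\lesssim\kappa^{2/3}$ and $\mathbb E\big[(w-\tilde w)^2/(w+\tilde w)\big]\lesssim\kappa$.*

*(b) If $g\in\mathsf S$, then $|\mathbb E[(w-\tilde w)R]|\lesssim\kappa+H\lambda$.*

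*(c) If $g,h\in\mathsf S$, then $|\mathbb E[(w-\tilde w)R]|\lesssim\kappa+\sqrt H\lambda$.*

The proof is in Appendix A. It does not require either candidate to solve (2) or (3).

**Remark 2** (How the gain restores the parametric rate). The key to part (b) is the decomposition
$$w+\tilde w=\frac{4w\tilde w}{w+\tilde w}+\frac{(w-\tilde w)^2}{w+\tilde w}. \tag{6}$$
Invariance forces $s$ to change little along a transition. The tests based on (4) then force the two gains to have nearly the same integral against the first term. The second term has mass of order $\kappa$, even though $w$ and $\tilde w$ may differ by order $\kappa^{2/3}$ in $L^1$.

## 4 Nuisance learner

We define the minimax learner and its value estimate by
$$\hat\eta\in\operatorname*{arg\,min}_{\eta\in\mathcal F}\ \max_{\tilde\eta\in\mathcal F}\ \max_{(\psi,b)\in\mathcal T(\eta,\tilde\eta)}\frac{\mathbb E_n\psi}{\|\psi\|_n+b\delta},\qquad \hat J=\mathbb E_n[\hat wR]. \tag{7}$$
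This takes $O(n|\mathcal F|^2)$ function evaluations and $O(|\mathcal F|^2)$ integrals against $\nu$.

**Theorem 2** (Convergence rates). *Suppose Assumptions 1 and 3 hold with $\{w,u\}\subseteq\mathsf S$ and $\kappa\le1$. If $g\in\mathsf S$, suppose Assumption 2 holds too. With probability at least $1-\zeta$,*
$$\mathbb E|\hat w-w_P|+|\hat J-J|\lesssim(CT\delta^2)^{1/3},$$
*and moreover*
$$|\hat J-J|\lesssim\begin{cases}\delta\sqrt{C(T+H^2)}&\text{if }g\in\mathsf S,\\ \delta\sqrt{C(T+H)}&\text{if }g,h\in\mathsf S.\end{cases}$$

The proof is in Appendix B. For $\varepsilon\le1$, define
$$\Lambda_{\mathsf S}=\begin{cases}T/\varepsilon&\text{if }g\notin\mathsf S,\\ T+\min\{H^2,T/\varepsilon\}&\text{if }g\in\mathsf S,\ h\notin\mathsf S,\\ T+\min\{H,T/\varepsilon\}&\text{if }g,h\in\mathsf S.\end{cases}$$
By Theorem 2, $O(C\Lambda_{\mathsf S}\,\varepsilon^{-2}\log(|\mathcal F|/\zeta))$ samples suffice for error $\varepsilon$.

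**Corollary 1** (Constant gain). *Suppose Assumptions 1–3 hold with $\mathsf S=\{w,u\}$ and $g_P$ is constant. Then, with probability at least $1-\zeta$, the value $J$ can be estimated with error of order $\sqrt{C(T+H^2)\log(n|\mathcal F|/\zeta)/n}$.*

*Proof.* Pair every candidate with each constant gain in $\{0,1/n,\dots,1\}$ and apply Theorem 2. ∎

**Remark 3** (Comparison with van der Laan and Kallus, 2026). That work shows that realizability of the discounted occupancy ratio can replace Bellman completeness, using a contraction of the adjoint Bellman recursion. Our use of ratios as their own critics is close in spirit. However, no strict contraction is possible when there are several invariant laws. Passing to a discounted problem would also change the assumption, since the discounted ratio to be realized depends on the target accuracy.

**Remark 4** (Earlier techniques). Estimation by pairwise tests goes back to Le Cam and to Birgé (1983). Xie and Jiang (2021) used pairwise comparisons to learn from realizability alone. The squared critics in (T4) and (T6) turn the total-variance arguments of Azar et al. (2013) and Zurek and Chen (2024) into conditions that can be checked on data.

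## 5 Lower bounds for the target functional

Let $n_{\mathsf S}(\varepsilon)$ be the least $n$ with the following property. For every finite state space, every $\nu$, and every class $\mathcal F$ of two candidates, some estimator has error at most $\varepsilon$ with probability at least $2/3$ on all instances satisfying Assumptions 1–3 with exact realizability.

**Theorem 3** (Minimax sample complexity). *There is an absolute constant $c_0$ such that the following holds for $C,T,H\ge c_0$ and $\varepsilon\le1/c_0$. If $w\notin\mathsf S$ or $u\notin\mathsf S$, then $n_{\mathsf S}(\varepsilon)=\infty$. Otherwise,*
$$n_{\mathsf S}(\varepsilon)\asymp C\Lambda_{\mathsf S}/\varepsilon^2.$$

The upper bound is Theorem 2, and the lower bounds are proved in Appendix C.

**Remark 5** (The cube-root rate). At fixed $H$, Corollary 1 shows that the rate $n^{-1/3}$ requires a nonconstant gain. Our hard instance has bias span at most one. It interleaves rewarding absorbing states with a slowly mixing class that pays nothing, and the learner cannot tell the two kinds of state apart.

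**Remark 6** (The quadratic cost of the span). Known tabular sample complexities are linear in $H$ (Zurek and Chen, 2024). The quadratic dependence here comes from *lifting*: a walk with momentum can cross an interval in the square root of the time needed by a reversible walk (Chen et al., 1999; Diaconis et al., 2000). Our instance has momentum, so its span is of order $H$. The momentum is hidden, so the data resemble a walk with relaxation time of order $H^2$.

**Remark 7** (Comparison with Foster et al., 2022). The two impossibility constructions adapt their planted-state example. Hiding latent states by replication is also the device of that paper and of Jia et al. (2024). Our contribution to the lower bounds is the finite rates.

## 6 Conclusions

Ergodicity is not needed to evaluate a policy's long-run reward under realizability. Two density ratios make the problem learnable, the gain determines whether a parametric rate is possible, and the bias determines the cost of the span.

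Three questions remain. We have not shown that the factor $\log|\mathcal F|$ is necessary. Our learner enumerates pairs of candidates, and an oracle-efficient version would be useful. Our lower bounds concern independent transitions, so whole trajectories may permit better rates.

## Appendix A Proofs for functional stability

*Proof of Theorem 1.* Compatibility is symmetric, so every bound below also holds with the candidates exchanged. Write $\tilde M_\tau$ for $M_\tau$ built from $\tilde\eta$. We repeatedly use $\lambda\le\kappa\le1$, and the fact that $x\lesssim p+q\sqrt x$ implies $x\lesssim p+q^2$.

**Step 0: total masses.** Since $\|w\|^2\le C\,\mathbb Ew$, (T1) gives $\mathbb Ew\lesssim1+\lambda\sqrt{\mathbb Ew}$. The same argument applies to $u/T$. Hence
$$\mathbb Ew\lesssim1,\qquad \|w\|\lesssim\sqrt C,\qquad \mathbb Eu\lesssim T.$$

**Step 1: part (a).** Fix either pair $(\tau,\beta)$. Since $\tau\ge T$, we have $v,\tilde v\le2C\tau$. Put $f=f_{\tau,\beta}$, $F=f^2-2f$ and $\tilde F=f^2+2f$. Exchanging the candidates negates $f$, so their (T2) tests are $M_\tau(F)$ and $\tilde M_\tau(\tilde F)$.

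For any real $t$,
$$v\cdot(t^2-2t)+\tilde v\cdot(t^2+2t)=(v+\tilde v)\{(t-z)^2-z^2\}.$$
Because $f$ is the projection of $z$ onto $[-\beta,\beta]$, every $t$ in that interval satisfies $(t-z)^2-(f-z)^2\ge(t-f)^2$. Taking $t=f(X')$ gives the pointwise inequality
$$v\nabla F+\tilde v\nabla\tilde F\ge(v+\tilde v)(\nabla f)^2.$$
Let $\mathcal E=\mathbb E[(v+\tilde v)(\nabla f)^2]$. Since $\nu(F+\tilde F)\ge0$,
$$\mathbb E[M_\tau(F)+\tilde M_\tau(\tilde F)]\ge\mathcal E+\mathbb E\big[2(w-\tilde w)f-(w+\tilde w)f^2\big]. \tag{8}$$

We have $|\nabla F|\le4|\nabla f|$ and $|F|\le3\beta$, and likewise for $\tilde F$. Both tests therefore have norm $\lesssim\sqrt{C\tau\mathcal E}+\beta\sqrt C$. By (5), the left side of (8) is at most
$$O\big(\lambda\sqrt{\tau\mathcal E}+\lambda\beta+\lambda^2\tau\big)\le\mathcal E+O(\lambda\beta+\lambda^2\tau).$$
For the right side, substitute $\tau w=v-u$ and use $f^2\le fz$:
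$$\tau\{2(w-\tilde w)f-(w+\tilde w)f^2\}\ge(v+\tilde v)fz-2\beta(u+\tilde u).$$
Cancelling $\mathcal E$ in (8) now yields
$$\tau^{-1}\mathbb E[(v+\tilde v)fz]\lesssim\beta T/\tau+\lambda\beta+\lambda^2\tau. \tag{9}$$

For the first pair, $T/\tau=\beta$ and $\lambda^2\tau=\beta^2$, so the right side of (9) is $O(\beta^2)$. Since $|z|\le\beta+fz/\beta$,
$$\mathbb E|w-\tilde w|\le\tau^{-1}\mathbb E[(v+\tilde v)|z|]+\tau^{-1}\mathbb E[u+\tilde u]\lesssim\beta=\kappa^{2/3}.$$

For the second pair, $f=z$ and the right side of (9) is $O(\kappa)$. Using $|\sqrt v-\sqrt{\tau w}|\le\sqrt u$ and $(\sqrt v-\sqrt{\tilde v})^2\le(v+\tilde v)z^2$, we obtain
$$\frac{(w-\tilde w)^2}{w+\tilde w}\le2(\sqrt w-\sqrt{\tilde w})^2\le\frac6\tau\big\{u+\tilde u+(v+\tilde v)z^2\big\}.$$
The right side has mean $O(\kappa)$. This proves (a).

**Step 2: transporting the gain.** Suppose $g\in\mathsf S$ and let $V=\mathbb E[\tilde u(\nabla g)^2]$. The functions $\tilde u\nabla g$, $\tilde ug\nabla g$, $\tilde M_0(g)$ and $\tilde M_0(g^2)$ all have norm $\lesssim\sqrt{CTV}+\sqrt C$. Apply (T4) to the identity
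$$\tilde u(\nabla g)^2=\tilde M_0(g^2)+\tilde wg^2-\nu(g^2)-2\tilde ug\nabla g.$$
This gives $V\lesssim1+\kappa\sqrt V$, so $V\lesssim1$. Since $\tilde wg-\nu(g)=\tilde u\nabla g-\tilde M_0(g)$, another application of (T4) gives
$$|\mathbb E[\tilde wg]-\nu(g)|\lesssim\kappa. \tag{10}$$
Also, (T3) directly gives
$$|\mathbb E[wg]-\nu(g)|+|\mathbb E[wR]-\nu(g)|\lesssim\lambda. \tag{11}$$

**Step 3: part (b).** Let $m=w\tilde w/(w+\tilde w)$, so that $m=(1-s)w=s\tilde w$. For real $t$ we have $(1-t)^2w+t^2\tilde w=(w+\tilde w)(t-s)^2+m$. Therefore
$$w\nabla[(1-s)^2]+\tilde w\nabla[s^2]=(w+\tilde w)(\nabla s)^2.$$
Let $D$ be the mean of the right side. The two terms on the left are (T3) tests, each of norm at most $2\sqrt{CD}$. Thus $D\lesssim\lambda\sqrt D+\lambda^2$, and so $D\lesssim\lambda^2$. By Cauchy–Schwarz, $\mathbb E[w|\nabla s|]\lesssim\lambda$.

The (T5) tests have norm $\lesssim H\sqrt C$, so they give $|\mathbb E[m\cdot(R-g)]|\lesssim H\lambda$. The same bound holds for $\tilde g$, and hence $|\mathbb E[m\cdot(g-\tilde g)]|\lesssim H\lambda$. By (6) and part (a),
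$$\big|\mathbb E[(w+\tilde w)(g-\tilde g)]\big|\lesssim H\lambda+\kappa.$$
By (10) and (11), in both orders, this expectation equals $2\,\mathbb E[(w-\tilde w)R]+O(\kappa)$. This proves (b).

**Step 4: part (c).** We may assume $H\lambda^2\le1$, as the claim otherwise follows from Step 0. Let $U=\mathbb E[\tilde w(\nabla h)^2]$. The functions $\tilde w\xi$, $\tilde wh\xi/H$, $\tilde w\nabla h$ and $\tilde w\nabla(h^2)/H$ have norm $\lesssim\sqrt{C(U+1)}$. Apply (T6) to the identity
$$\tilde w(\nabla h)^2=\tilde w\nabla(h^2)-2\tilde wh\xi+2\tilde wh\cdot(R-g).$$
This gives $U/H\lesssim1+\lambda\sqrt U\le1+\sqrt{U/H}$, so $U\lesssim H$.

Since $\tilde w\cdot(R-g)=\tilde w\xi-\tilde w\nabla h$, (T6) now gives $|\mathbb E[\tilde wR]-\mathbb E[\tilde wg]|\lesssim\sqrt H\lambda$. By (10) and (11), $\mathbb E[\tilde wg]=\mathbb E[wR]+O(\kappa)$. This proves (c). ∎

## Appendix B Proofs for the nuisance learner

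*Proof of Theorem 2.* Let $\|\psi\|_\infty\lesssim b$. Bernstein's inequality, applied to $\psi$ and $\psi^2$, shows that with probability at least $1-4e^{-n\delta^2}$,
$$|(\mathbb E_n-\mathbb E)\psi|\lesssim\delta\|\psi\|+b\delta^2,\qquad \big|\|\psi\|_n^2-\|\psi\|^2\big|\lesssim b\delta\|\psi\|+b^2\delta^2. \tag{12}$$
The second inequality implies $\|\psi\|_n+b\delta\asymp\|\psi\|+b\delta$.

Apply (12) to every test in $\mathcal T(\bar\eta,\eta)\cup\mathcal T(\eta,\bar\eta)$, and to $wR$ with $b=C$, for all $\eta\in\mathcal F$. There are at most $47|\mathcal F|$ such functions, so all the inequalities hold together with probability at least $1-\zeta$.

Consider a test in $\mathcal T(\bar\eta,\tilde\eta)$. Hold fixed the critics $f_{\tau,\beta}$ and $s$, the rival's coordinates, and the multipliers $g$ in $-\tilde ug\nabla g$ and $h/H$ in $-\tilde wh\xi/H$. Replace all other occurrences of $\bar\eta$ by $\eta_P$. This changes the test by $O(b/n)$ pointwise. The resulting function has nonpositive mean, by Lemma 1 and $\mathbb Eu_P\le T$. Every test of $\bar\eta$ therefore satisfies $\mathbb E\psi\lesssim b\delta^2$.

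By (12), the objective in (7) is at most $O(\delta)$ at $\bar\eta$, and hence at $\hat\eta$. Applying (12) again shows that every test of $\hat\eta$ against $\bar\eta$ satisfies (5). The two candidates are thus $K$-compatible for an absolute constant $K$, and Theorem 1 applies to them.

Finally, $|(\mathbb E_n-\mathbb E)[\hat wR]|\lesssim\lambda$ because $\mathbb E\hat w\lesssim1$. We also have $\mathbb E|\bar w-w_P|\le1/n\le\lambda$ and $J=\mathbb E[w_PR]$. The claims follow from the triangle inequality and $\lambda\le\kappa\le\kappa^{2/3}$. ∎

## Appendix C Proofs for the lower bounds

### C.1 Hiding a coordinate

We use states $(v,\theta)\in\mathcal V\times\Theta$, and call $v$ the *visible state* and $\theta$ the *label*.

**Lemma 2.** *Let $C\ge12$, and consider two instances on a finite set $\mathcal V\times\Theta$ with the following properties.*

1. *They share $\mu$ and $\nu$, and under both measures the label is uniform given $v$.*
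2. *They satisfy Assumptions 1 and 2 with parameters $(12,T,H)$, and their nuisances in $\mathsf S$ depend only on $v$.*
3. *Their values differ by more than $2\varepsilon$.*
4. *The Kullback–Leibler divergence between their laws of the visible transition $(V,R,V')$ is at most $\Delta$.*

*Then $n_{\mathsf S}(\varepsilon)\ge C/(54\Delta)$. In particular, it is infinite if $\Delta=0$.*

*Proof.* Add an unreachable absorbing visible state, with zero reward and zero nuisances. Give it $\mu$-mass $1-12/C$ and rescale the rest of $\mu$. This multiplies $w_P$ and $u_P$ by $C/12$ and the divergence by $12/C$.

Let $N$ be a multiple of $|\Theta|$, and let $\vartheta:[N]\to\Theta$ have fibres of equal size. Define an instance on $\mathcal V\times[N]$ as follows. From $(v,k)$, draw $(R,v',\theta')$ as from $(v,\vartheta(k))$, and then draw $k'$ uniformly from $\vartheta^{-1}(\theta')$. Let $\mu$ and $\nu$ be uniform in $k$.

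Composing the nuisances with $(v,k)\mapsto(v,\vartheta(k))$ preserves (2), (3), all bounds, and $J$. Neither $\nu$ nor the coordinates in $\mathsf S$ depend on $\vartheta$. One class of two candidates therefore realizes all these instances.

Draw $\vartheta$ uniformly at random. Given the $n$ transitions on $\mathcal V\times\Theta$, the $2n$ observed indices are distinct except with probability at most $2n^2|\Theta|/N$. Their law is invariant under permutations of $[N]$, so they are uniform given distinctness. Up to that error in total variation, the data consist of the visible sample and independent noise.

An estimator that succeeds with probability $2/3$ distinguishes the two mixtures. Letting $N\to\infty$, the two visible samples must be at total variation distance at least $1/3$. Pinsker's inequality gives $12n\Delta/C\ge2/9$. ∎

### C.2 Proof of Theorem 3

We apply Lemma 2 to six pairs of instances. A pair that works for $\mathsf S$ also works for every subset of $\mathsf S$. The first four pairs are indexed by $\sigma=\pm1$. Set $a=13\varepsilon\le1/4$ and, for $j=\pm1$ and a parameter $\tau\ge2$,
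$$\rho(j)=1+\sigma aj,\qquad \omega(j)=\tau a(1-\sigma j)/2.$$
Then $0\le\omega\le\tau a$ and
$$\{\omega(j)-\omega(-j)\}/\tau=-\sigma aj. \tag{13}$$
We bound all divergences by the $\chi^2$ divergence. Rewards are deterministic unless stated otherwise, and unspecified rewards are zero.

**Pair 1: the bound $CT/\varepsilon^2$, with all nuisances realized.** There are no labels. The states are $o$ and $j=\pm1$, with $\nu(o)=1$ and $\mu(o)=1/T$. The remaining mass of $\mu$ is split equally. From $o$ the chain moves to $j$ with probability $\rho(j)/2$. Each $j$ is absorbing, with reward $1\{j=1\}$.

Here $J=(1+\sigma a)/2$, $d(j)=\rho(j)/2$, and $y$ is the unit mass at $o$. Take $g_P=r$ and $h_P=1$ at the absorbing states, with $g_P(o)=J$ and $h_P(o)=1-J$. The instances differ only at $o$, so $\Delta\lesssim a^2/T$.

**Pair 2: the bound $C\min\{H,T/\varepsilon\}/\varepsilon^2$, with all nuisances realized.** There are no labels. The states are $j=\pm1$, both $\mu$ and $\nu$ are uniform, and $r=1\{j=1\}$. The chain switches state with probability $1/(\tau\rho(j))$, where $\tau=\min\{H,T/a\}$.

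By (13), $w_P=\rho$ and $u_P=\rho\omega$ solve (2), with $\mathbb Eu_P\le\tau a\le T$. Equations (3) hold with
$$g_P=J=(1+\sigma a)/2,\qquad h_P(-1)=0,\qquad h_P(1)=\tau(1-a^2)/2\le H.$$
The switching probabilities are of order $1/\tau$, are at most $2/3$, and differ by $O(a/\tau)$. Hence $\Delta\lesssim a^2/\tau$.

**Pair 3: the bound $CT/\varepsilon^3$, for $\mathsf S=\{w,u,h\}$.** The visible states are $o$ and $j=\pm1$, and $\Theta=\{0,1\}$. The law $\mu$ is uniform, and $\nu$ is supported on $o$. Let $\tau=(T-1)/(2a)$.

- From $o$, move to $(j,0)$ with probability $(1+\sigma aj)/4$, and to $(j,1)$ with probability $(1-\sigma aj)/4$.
- Each $(j,0)$ is absorbing, with reward $1\{j=1\}$.
- From $(j,1)$, move to $(-j,1)$ with probability $1/(\tau\rho(j))$, and otherwise stay.

The measure $d(j,\theta)=\rho(j)/4$ is invariant. Let $y$ equal $\nu$ on $o$, and let $y(j,\theta)=\rho(j)\omega(j)/2$. The second equation in (2) is immediate at $o$ and at $(j,0)$. At $(j,1)$, (13) gives
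$$(y-yP)(j,1)=-\frac{\sigma aj}2-\frac{1-\sigma aj}4=-d(j,1).$$
The mass of $y$ is at most $1+2\tau a=T$, and we have $w_P\le2$ and $u_P\le3T$.

Here $J=(1+\sigma a)/4$. Take $g_P=r$ and $h_P=1$ away from $o$, with $g_P=J$ and $h_P=1-J$ at $o$. Only $g_P$ depends on the label.

From $o$, the next visible state is uniform on $\{\pm1\}$ under both instances. From the other states, the calculation for Pair 2 and data processing apply. Hence $\Delta\lesssim a^2/\tau\lesssim a^3/T$.

**Pair 4: the bound $C\min\{H^2,T/\varepsilon\}/\varepsilon^2$, for $\mathsf S=\{w,u,g\}$.** Let
$$L=\big\lfloor\min\{H/400,\sqrt{T/(12a)}\}\big\rfloor,\qquad \tau=12L^2.$$
For large $c_0$ we have $L\ge2$. The visible state is $(i,j)\in[L]\times\{\pm1\}$, and we call $j$ the layer. The label $\theta=\pm1$ is a direction. Define
$$\phi(i)=\frac{i-1}{L-1}-\frac12,\qquad \varrho(i,j)=(1+\sigma aj)(1+\sigma aj\phi(i))=1+\sigma aj(1+\phi(i))+a^2\phi(i).$$
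Let $\mu$ be uniform and $\nu=(1+a^2\phi)\mu$. The reward is Bernoulli with mean $\frac12+j\phi(i)$, conditionally independent of the next state.

Let $G$ be the guided walk of Gustafson (1998). It moves $i$ to $i+\theta$ with probability $\min\{1,\varrho(i+\theta,j)/\varrho(i,j)\}$, and otherwise reverses $\theta$. Here $\varrho=0$ for $i\notin[L]$. The kernel $P$ applies $G$ with probability $1/2$, switches the layer with probability
$$q(i,j)=\frac{1+\phi(i)}{\tau\varrho(i,j)}\in\Big[\frac1{3\tau},\frac3\tau\Big],$$
and otherwise idles.

*The ratios.* Under $G$, the $\varrho$-mass entering $(i,j,\theta)$ by a move is $\min\{\varrho(i-\theta,j),\varrho(i,j)\}$. The mass entering by a reversal is $\varrho(i,j)$ minus that minimum. So $G$ preserves $\varrho\mu$ on each layer.

The switching flow $\varrho q$ does not depend on $j$, so $d=\varrho\mu$ is invariant for $P$. With $y=\omega\varrho\mu$, equation (13) gives
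$$y-yP=-\sigma aj(1+\phi)\mu=\nu-d.$$
Thus $w_P=\varrho\le2$ and $u_P=\omega\varrho\le2T$ are visible, and $\mathbb Eu_P\le\tau a\le T$.

*The gain.* Since $\mu(\phi)=0$, the mean reward under $d$, conditioned on either layer, is
$$J=\tfrac12+\sigma a\,\mu(\phi^2),\qquad\text{where }\mu(\phi^2)\ge\tfrac1{12}.$$
The two values differ by at least $a/6>2\varepsilon$. We take $g_P\equiv J$.

*The bias.* We use a standard fact. Suppose a finite chain with kernel $Q$ hits a state $x^*$ in expected time at most $t^*$ from every state, and $f$ has stationary mean zero. Then $(I-Q)h=f$ has a solution with $\|h\|_\infty\le t^*\|f\|_\infty$. Indeed, let $h$ be the expected sum of $f$ before hitting $x^*$. The equation holds away from $x^*$ by conditioning on the first step. It holds at $x^*$ because both sides have stationary mean zero.

On each layer, $\varrho$ is monotone in $i$, and $G$ accepts every uphill move. Hence $G$ reaches the top endpoint, with uphill direction, within $2L$ steps. Applying the fact on each layer gives $h_0$ with $(I-G)h_0=2(r-J)$ and $\|h_0\|_\infty\le4L$. Therefore
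$$(I-P)h_0=r-J+e,\qquad \|e\|_\infty\le24L/\tau,\qquad d(e)=0,$$
where $e$ is the contribution of switching.

Under $P$, reaching layer $+1$ takes expected time at most $3\tau$. The next $2L$ non-idle steps take expected time at most $4L$, and contain a switch with probability at most $12L/\tau\le1/2$. The top state of that layer is therefore hit in expected time at most $2(3\tau+4L)\le7\tau$.

The fact now gives $h_1$ with $(I-P)h_1=-e$ and $\|h_1\|_\infty\le168L$. A shift of $h_0+h_1$ solves (3) and lies in $[0,344L]\subseteq[0,H]$.

*The divergence.* A visible move from $i$ to $i\pm1$ has probability $\frac14\min\{1,\varrho(i\pm1,j)/\varrho(i,j)\}$. At a boundary, the outward move has probability zero under both instances. Every other such move has probability at least $1/6$, and the visible state stays put with probability at least $1/4$. These probabilities differ by $O(a/L)$ between the instances. The switching probabilities are at least $1/(3\tau)$ and differ by $O(a/\tau)$. The reward laws agree. Hence $\Delta\lesssim a^2/L^2$, which gives the claimed bound.

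**Pair 5: impossibility for $\mathsf S=\{w,g,h\}$.** The visible states are $o,\bullet,0,1,\star$, and there are three labels. A fraction $p$ of the labels is *planted*. The two instances have
$$(p,\alpha,\alpha')=(\tfrac13,\tfrac12,\tfrac12)\qquad\text{and}\qquad(p,\alpha,\alpha')=(\tfrac23,\tfrac14,1).$$
The law $\mu$ is uniform on $\{o,\bullet,0,1\}$, and $\nu$ is supported on $o$. The nonzero rewards are $r(1)=1$ and $r(\star)=\alpha/\alpha'$.

- From $o$, move to $\bullet$ with a uniformly chosen planted label.
- From a planted $\bullet$, move to $1$ with probability $\alpha$, and otherwise to $0$.
- From an unplanted $\bullet$, move to $\star$ with probability $\alpha'$, and otherwise to $0$.
- The states $0,1,\star$ are entered with a uniform label and are absorbing.

The measure $d$ has mass $\alpha$ at $1$ and $1-\alpha$ at $0$. The measure $y$ has unit mass at $o$ and unit mass on the planted $\bullet$, so $w_P,u_P\le12$. Take $g_P=\alpha$ on $o$ and $\bullet$, and $g_P=r$ elsewhere. Take $h_P=1-2\alpha$ on $o$, $h_P=1-\alpha$ on $\bullet$, and $h_P=1$ elsewhere. These solve (2) and (3), and only $u_P$ depends on the label.

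Both instances have $p\alpha=1/6$ and $(1-p)\alpha'=1/3$, so $\Delta=0$. Their values $J=\alpha$ differ by $1/4$.

**Pair 6: impossibility for $\mathsf S=\{u,g,h\}$.** Modify Pair 5 by deleting $o$ and letting $0,1,\star$ move to $\bullet$ with a uniformly chosen planted label. Let $\mu$ be uniform on $\{\bullet,0,1\}$, and $\nu$ uniform on $\{0,1\}$.

Now $d$ has mass $1/2$ on the planted $\bullet$, mass $\alpha/2$ at $1$, and mass $(1-\alpha)/2$ at $0$. The measure $y$ with mass $\alpha/2$ at $0$ and $(1-\alpha)/2$ at $1$ solves (2), and again $w_P,u_P\le12$. Equations (3) hold with $g_P\equiv\alpha/2$, $h_P=\alpha/2$ on $\bullet$, and $h_P=r$ elsewhere. Only $w_P$ depends on the label. Again $\Delta=0$, and the values $J=\alpha/2$ differ by $1/8$.

Pairs 5 and 6 cover every $\mathsf S$ that misses a ratio. Pair 3 covers the remaining sets without $g$. Pairs 1 and 4 cover $\{w,u,g\}$, and Pairs 1 and 2 cover $\{w,u,g,h\}$. ∎
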